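# An Exact Subtractive Form of Fast-Learning ART 1, with Optimal Worst-Case Word Length among Additive Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Serrano-Gotarredona and Linares-Barranco (1996) replaced the division in fast-learning ART 1 by a subtraction. Their system keeps the qualitative properties of ART 1 but learns different categories. We show that the behavior itself can be kept. For $M$-pixel inputs and any choice parameter $L>1$, subtracting two entries of a table with $2M+1$ words of at most $3\log_2M+5$ bits gives a system whose every run is a run of ART 1, for some resolution of ties. A further $O(\log\log M)$ bits preserve the ties too. We prove lower bounds for all additive choice functions, that is, sums of a fixed number of tables addressed by fixed integer linear forms in the pixel counts. For fixed vigilance $\rho<1$, large $M$ and $L\le M/50$, agreement with ART 1 on lists of three patterns already forces $\Omega(M)$ table breakpoints. It forces $3\log_2M-O(1)$ bits when $L\le1+1/M$. In this class a fixed rational $L$ costs $2\log_2M+O(1)$ bits, whereas a fixed irrational $L$ costs at least $(7/3-o(1))\log_2M$. For the qualitative properties alone, $\log_2M+O(1)$ bits are necessary and sufficient, half of what the 1996 algorithm needs for its search order theorem.*

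**Keywords**—Adaptive resonance theory (ART), Choice functions, Division-free algorithms, Word length, Lower bounds.

## 1. INTRODUCTION

ART 1 (Carpenter & Grossberg, 1987) sorts a stream of binary patterns into categories without supervision. It is the ancestor of a large family of Adaptive Resonance Theory systems, which includes ARTMAP (Carpenter et al., 1991a) and Fuzzy ART (Carpenter et al., 1991b). Each category is represented by a template. A *choice function* ranks the templates against the input, and a *vigilance test* examines them in that order. The architecture is valued for the following properties:

- *Self-scaling and variable coarseness:* Mismatch is measured relative to the size of the input, and a parameter $\rho$ sets how much is tolerated.
- *Direct access:* An input equal to a stored template selects it at once, even if subsets and supersets of it are also stored. After learning has stabilized, each input that can be coded goes directly to its largest subset template.
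- *Stable learning:* An update never weakens the node that has just won. Templates only shrink, so each changes finitely often.
- *Search order:* Subset templates are examined first, from largest to smallest. Superset templates are examined from smallest to largest, and before unused nodes.
- *Bias towards new categories:* A parameter of the choice function controls how readily an unused node is preferred to an imperfect match.

Serrano-Gotarredona and Linares-Barranco (1996) distinguish Type-1 and Type-2 implementations, which integrate all or some of the differential equations of ART 1, from the purely algebraic Type-3, or *fast-learning*, implementation. We consider only Type-3. Its expensive operation is a division at every category node, which their ART 1$_m$ algorithm replaces by a subtraction. Their main result is that the properties above survive, the search order under a restriction on the parameters. Their simulations also show that the two algorithms can learn different categories from the same data.

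Carpenter and Gjaja (1994) proposed related subtractive functions for Fuzzy ART, and these reappear in later systems such as default ARTMAP (see Brito da Silva et al., 2019). Georgiopoulos et al. (1996) analyzed how the choice parameter affects the order of search. Later hardware includes the chips of Cohen et al. (1998) and Lubkin and Cauwenberghs (2002). We know of no earlier determination of the precision that a subtractive choice function needs in order to behave exactly as ART 1 does.

This paper strengthens the result on ART 1$_m$ in three ways. Theorem 1 replaces equivalence of properties by equivalence of runs, for all parameter values, using one table and one subtraction. Theorem 2 keeps the properties without a table, removes the parameter restriction, and halves the word length. Theorem 3, which takes most of the work, shows that for fixed $\rho<1$ the table length and worst-case word length of Theorem 1 are optimal among additive choice functions, up to a constant factor and an additive constant respectively.

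Several ingredients are classical. Division by subtraction of logarithms is standard (Swartzlander & Alexopoulos, 1975), and integer indices that add exactly under multiplication were used by Ludgate (1909). Lemma 1 is an elementary instance of replacing real weights by small rationals without changing any comparison (cf. Frank & Tardos, 1987). The lower bound uses the familiar fact that mixed differences annihilate sums of ridge functions (Pinkus, 2015).

Section 2 describes the algorithms. Section 3 proves the two equivalence theorems, and Section 4 the lower bounds. Section 5 carries the construction over to Fuzzy ART and ARTMAP.

## 2. FROM THE MODIFIED ART 1 ALGORITHM TO AN EXACT ONE

The input layer $F_1$ has $M\ge3$ nodes, and we identify a binary pattern with its set of active pixels. The category layer $F_2$ has $N\ge2$ nodes. Node $j$ stores a template $\mathbf z_j$, which initially contains all $M$ pixels. For a nonempty input $\mathbf I$ put

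$$a_j=|\mathbf I\cap\mathbf z_j|,\qquad b_j=|\mathbf z_j|,$$

so that $0\le a_j\le b_j\le M$. The original algorithm gives node $j$ the *Weber value* $W(a_j,b_j)$, where

$$W(a,b)=\frac{a}{\beta+b},\qquad \beta=L-1>0. \tag{1}$$

We have dropped a factor $L$ common to all nodes.

A winner-take-all (WTA) competition selects a node $J$ of largest value. If $a_J\ge\rho|\mathbf I|$, where $0<\rho\le1$, the node codes $\mathbf I$ and its template becomes $\mathbf I\cap\mathbf z_J$. Otherwise the node is reset and the competition is repeated among the rest. This description of ART 1 leaves ties open. In all the modified systems below, ties go to the least index.

ART 1$_m$ changes only the choice function. Up to an additive constant, it uses

$$T_j=L_Aa_j-L_Bb_j,\qquad L_A>L_B>0. \tag{2}$$

Its search order theorem (Serrano-Gotarredona & Linares-Barranco, 1996, Section 3H) assumes $|\mathbf I|\le M-1$ and

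$$\frac{L_A}{L_B}<\frac{M}{M-1}. \tag{3}$$

The level lines of eqn (2) in the $(a,b)$ plane are parallel, whereas those of eqn (1) all pass through $(0,-\beta)$. This is why the two algorithms differ. To recover the right level lines, observe that

$$\ln\bigl(1+W(a,b)\bigr)=\ln(\beta+a+b)-\ln(\beta+b).$$

We use $\ln(1+W)$ because, unlike $\ln W$, it is bounded. Define **ART 1$_e$** ("exact") by

$$T_j=\Lambda(a_j+b_j)-\Lambda(b_j), \tag{4}$$

where $\Lambda(0),\dots,\Lambda(2M)$ is a table of integers common to all nodes. The term $\Lambda(b_j)$ changes only when node $j$ learns. Once $a_j$ is known, each node therefore needs one addition to form an address, one look-up and one subtraction.

When only the qualitative properties matter, the table can be dropped. Define **ART 1$_s$** ("subset") by

$$T_j=L_Aa_j-L_Bb_j+(L_A-L_B)M\,[a_j=b_j],\qquad L_A>L_B>0, \tag{5}$$

where the bracket is 1 if $a_j=b_j$ and 0 otherwise. This adds one equality detector to each node of ART 1$_m$.

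## 3. ON THE EQUIVALENCE OF THE ORIGINAL AND THE SUBTRACTIVE MODELS

We begin with some terminology.

(a) *Run:* the record, for each pattern of a list, of the nodes reset in order, the node that codes the pattern if there is one, and the resulting templates. A *run of ART 1* may resolve ties in any way.

(b) *Range and word length:* the range $R$ of an integer-valued choice function is the largest difference between two of its values for inputs of equal size. Its word length is $\lceil\log_2(R+1)\rceil$, the number of bits that the WTA must resolve.

(c) *Templates:* a node is *uncommitted* if it still has its initial template. Any other template is a *subset template* if it is contained in $\mathbf I$, a *superset template* if it strictly contains $\mathbf I$, and *mixed* otherwise.

(d) *Denominator:* $Q$ is the denominator of $L$ in lowest terms, with $Q=\infty$ if $L$ is irrational.

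### A. Replacing the Choice Parameter by a Fraction

For fixed $M$, distinct Weber values can be arbitrarily close, for example when $L$ approaches 1. We first remove this difficulty.

> **Lemma 1.** There are positive integers $p,q$ with
> $$Y:=p+qM\le\min\{4M^2,\;Q(M+\beta)\} \tag{6}$$
> such that replacing $\beta$ by $p/q$ preserves every inequality and every equality between Weber values.

*Proof.* The difference $W(a,b)-W(a',b')$ has the sign of

$$(a-a')\beta-(a'b-ab'). \tag{7}$$

As a function of $\beta>0$, this expression is either constant or can vanish only at a member of

$$\mathcal F=\{n/d:\ 0\le n\le M^2,\ 1\le d\le M\}.$$

If $\beta$ is rational, one admissible choice is $\beta$ itself in lowest terms. It gives $Y=Q(M+\beta)$, which is at most $2M^2$ when $\beta\in\mathcal F$.

If $\beta\notin\mathcal F$, let $n_1/d_1<\beta<n_2/d_2$ be its neighbors in $\mathcal F\cup\{1/0\}$. Take $p=n_1+n_2\le2M^2$ and $q=d_1+d_2\le2M$. Then $p/q$ lies strictly between the same neighbors, so no sign in eqn (7) changes, and $Y\le4M^2$. When both choices are available, use the one with smaller $Y$. □

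### B. Equivalence of Runs

> **Theorem 1.** For every $L>1$ there is an integer table $\Lambda$, depending only on $M$ and $L$, for which eqn (4) satisfies
> $$0\le T_j\le4MY\le\min\{16M^3,\;4MQ(M+\beta)\}, \tag{8}$$
> and for which the following holds. For every $\rho$, every $N$ and every list of inputs, the run of ART 1$_e$ is a run of ART 1.
>
> If $Q>M$, it is the run in which ART 1 resolves ties by least index. This stronger conclusion can be obtained for every $L$ with another table, for which $0\le T_j\le(4MY+1)\log_2(8M^2)$.

*Proof.* By Lemma 1 we may compute with $W=qa/(p+qb)$. These values lie in $[0,qM/Y]\subset[0,1)$. The difference between two of them is an integer multiple of $q/((p+qb)(p+qb'))$, so distinct values differ by at least $q/Y^2$.

Put $K=4Y^2/q$. The derivative of $\ln(1+x)$ exceeds $1/2$ on $[0,1)$, and hence

$$W>W'\ \Longrightarrow\ K\ln(1+W)-K\ln(1+W')>2. \tag{9}$$

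Now set

$$\Lambda(n)=\lfloor K\ln(p+qn)\rfloor. \tag{10}$$

Then $T$ differs from $K\ln(1+W)$ by less than 1. By eqn (9), $W>W'$ implies $T>T'$. Since $\Lambda$ is nondecreasing, $T\ge0$. Also $T<KqM/Y+1=4MY+1$, which gives eqn (8).

A node that maximizes $T$ among the nodes not yet reset therefore maximizes $W$ among them. The two systems have the same vigilance test and learning rule. Induction on the successive competitions shows that the run is a run of ART 1.

If $Q>M$, expression (7) vanishes only when $a=a'$ and either $b=b'$ or $a=0$. In both cases $T=T'$. Thus $T$ and $W$ have the same ties.

For the last assertion put $E=\log_2(2Y)\le\log_2(8M^2)$. For an integer with prime factorization $n=\prod r^{e_r}$, define

$$H(n)=\sum_r e_r\lfloor EK\ln r\rfloor,$$

and use the table $\Lambda(n)=H(p+qn)$. Because $H(nn')=H(n)+H(n')$, the value $T$ depends only on the ratio

$$\frac{p+q(a+b)}{p+qb}=1+W.$$

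Ties are therefore preserved. An integer $n\le2Y$ has at most $E$ prime factors counted with multiplicity, so $0\le EK\ln n-H(n)\le E$. Hence $T$ is within $E$ of $EK\ln(1+W)$, and eqn (9) again shows that strict inequalities are preserved. Finally, $T=0$ when $W=0$, so $0\le T\le E(4MY+1)$. □

### C. Equivalence of Properties at Half the Word Length

> **Theorem 2.** Suppose that all inputs satisfy $1\le|\mathbf I|\le M-1$.
>
> (a) For all $L_A>L_B>0$, without condition (3), ART 1$_s$ has the properties listed in Section 1. The bias acts against mixed templates only: an uncommitted node precedes a mixed template $\mathbf z_j$ if and only if
> $$\frac{L_A}{L_B}>\frac{M-b_j}{|\mathbf I|-a_j}. \tag{11}$$
> With $L_A=2$ and $L_B=1$ the range is at most $3M$.
>
> (b) Every integer-valued choice function that has the search order property for arbitrary stored templates has range at least $M-2$. If it is of the form (2) with integer parameters, its range is at least $(M-1)(M-2)$.

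*Proof.* (a) A subset template has $T_j=(L_A-L_B)(M+a_j)$. Every other node has $T_j<(L_A-L_B)M$. Subset templates therefore come first, in decreasing size. If the largest fails the vigilance test, all of them do.

An input equal to a stored template has that template as its largest subset template, and passes the test. After learning has stabilized, an input can be coded only by a subset template, since any other template would change. If some subset template passes the test, the largest does too, and it is examined first. This proves both direct access statements.

The remaining nodes are ranked by eqn (2). Superset templates and uncommitted nodes have $a_j=|\mathbf I|$, so they pass the test and are ranked by increasing $b_j$. Mixed templates are placed among them by the same inequalities as in ART 1$_m$. In particular, $L_A|\mathbf I|-L_BM>L_Aa_j-L_Bb_j$ is eqn (11). Equality favors the committed node, which has the smaller index.

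Learning leaves $a_J$ unchanged and makes $\mathbf z_J$ a subset template, so $T_J$ does not decrease. The other values do not change. Shrinking of templates, self-scaling and variable coarseness do not involve the choice function. For $L_A=2$ and $L_B=1$ we have $-M\le T_j\le2M$.

(b) Take $|\mathbf I|=M-1$. Subset templates of sizes $1,\dots,M-1$ must be ranked by size whichever nodes hold them, so they need $M-1$ distinct values.

In eqn (2), a one-pixel subset template must not fall behind an uncommitted node. This requires $L_A-L_B\ge L_A(M-1)-L_BM$, that is,

$$L_B\ge(M-2)(L_A-L_B)\ge M-2.$$

For a one-pixel input, the values at $(a,b)=(1,1)$ and $(1,M)$ then differ by $L_B(M-1)\ge(M-1)(M-2)$. □

### D. Remarks

By eqn (8), the values of ART 1$_e$ fit in $w\le3\log_2M+5$ bits. The table may be stored modulo $2^w$, because the difference in eqn (4) is known to lie in $[0,2^w)$. It then consists of $2M+1$ words of $w$ bits. For $M=1000$, Theorems 1 and 2 give the following figures, with table (10) used for ART 1$_e$.

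| Algorithm | What is kept | Word length |
|---|---|---|
| ART 1$_m$ with the search order property | Properties | at least 20 |
| ART 1$_s$, $L_A=2$, $L_B=1$ | Properties | at most 12 |
| ART 1$_e$, $L=2$ | Runs | at most 22 |
| ART 1$_e$, $L=1.01$ | Runs | at most 29 |
| ART 1$_e$, any $L>1$ | Runs | at most 34 |

These are bounds on arithmetic precision. We make no claim about the area or speed of a particular circuit.

## 4. ON THE COST OF EXACT BEHAVIOR

There are only $O(M^2)$ Weber values. A table addressed by the pair $(a,b)$, with about $M^2/2$ entries, could store their ranks in $2\log_2M+O(1)$ bits. Counting values therefore does not explain the factor 3 in Theorem 1. We now show that this factor is unavoidable for a wide class of choice functions.

Fix nonzero integer vectors $(\lambda_1,\mu_1),\dots,(\lambda_k,\mu_k)$. A choice function is *additive*, with these *address forms*, if

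$$T(a,b)=\sum_{i=1}^kf_i(\lambda_ia+\mu_ib). \tag{12}$$

The tables $f_i:\mathbb Z\to\mathbb R$ are arbitrary and may depend on $M$, $L$, $\rho$ and $|\mathbf I|$. A *breakpoint* of $f_i$ is an integer $n$ with $f_i(n+1)-2f_i(n)+f_i(n-1)\ne0$.

The class contains eqns (2), (4) and (5). It also contains the functions of Carpenter and Gjaja (1994), which are affine in $a$ and $b$ for fixed $|\mathbf I|$, because $|\mathbf I\cup\mathbf z|=|\mathbf I|+b-a$.

We ask for much less than Theorem 1 delivers. A system *agrees with ART 1 on three patterns* if, starting from the uncommitted state, it codes every list of three patterns with the same nodes as some run of ART 1. Its resets are not observed, and only one value of $\rho$ is used.

> **Theorem 3.** Fix $0<\rho<1$ and the address forms. There are $c>0$ and $M_0$ such that the following holds for $M\ge M_0$ and $1<L\le M/50$. Let $T$ be an additive choice function that agrees with ART 1 on three patterns.
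>
> (a) Its tables have at least $cM$ breakpoints in total.
>
> (b) Suppose that $T$ is integer-valued. Let $p/q\ne\beta$ be a reduced fraction with $p\ge0$, $1\le q\le M^{1/3}$ and $|q\beta-p|\le1$. Then
> $$R\ \ge\ \frac{c\,M^3}{\bigl(q^2+M|q\beta-p|\bigr)\,(\log_22q)^{10}}. \tag{13}$$

The fraction here is unrelated to that of Lemma 1. In the proof, $c$ denotes positive constants that may change from line to line. They, the constants in $O(\cdot)$, and the meaning of "large $M$" depend only on $\rho$ and the address forms.

### A. What Three Patterns Reveal

Put $\rho'=\max\{\rho,9/10\}$ and $s=\lfloor\rho M/(72k)\rfloor$, and let

$$\mathcal B=\{(a,b)\in\mathbb Z^2:\ \rho's\le a\le s,\ \ M/7\le b\le M/3\}.$$

From now on $T$ denotes the choice function for inputs of size $s$.

> **Lemma 2.** Under the hypotheses of Theorem 3, if $P_1,P_2\in\mathcal B$ and $W(P_1)<W(P_2)$, then $T(P_1)<T(P_2)$.

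*Proof.* Write $P_j=(a_j,b_j)$. Choose $\mathbf I$ of size $s$, and patterns $\mathbf I^{(1)},\mathbf I^{(2)}$ that are disjoint outside $\mathbf I$, with $|\mathbf I^{(j)}|=b_j$ and $|\mathbf I^{(j)}\cap\mathbf I|=a_j$. This is possible because $s+2M/3\le M$.

Present $\mathbf I^{(1)},\mathbf I^{(2)},\mathbf I$. Since $|\mathbf I^{(1)}\cap\mathbf I^{(2)}|\le s<\rho b_2$, the first two patterns are stored unchanged in nodes 1 and 2. Both nodes pass the vigilance test for $\mathbf I$. Moreover,

$$W(P_2)>W(P_1)\ge\frac{0.9\,s}{\beta+M/3}>\frac{s}{\beta+M},$$

and the last quantity is the value of an uncommitted node. Thus ART 1 codes $\mathbf I$ at node 2. If $T(P_1)\ge T(P_2)$, the other system would rank node 1 before node 2, and its search would stop before reaching node 2. □

### B. Table Length (Theorem 3a)

*Proof.* At least $7k$ integers $\sigma$ satisfy $M/5\le\sigma s\le3M/10$. Choose one with $\lambda_i+\mu_i\sigma\ne0$ for every $i$. Note that $\sigma=O(1)$.

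For each integer $a\in[\rho's,s-1]$ put $b=\lfloor\sigma a-\beta\rfloor-1$. Since $0.16M\le\sigma a-\beta\le0.3M$, the four points used below belong to $\mathcal B$ for large $M$.

The difference $W(a+1,x+\sigma)-W(a,x)$ has the sign of $\beta+x-\sigma a$. It is negative at $x=b$ and positive at $x=b+2$. Lemma 2 gives

$$T(a+1,b+2+\sigma)-T(a,b+2)-T(a+1,b+\sigma)+T(a,b)>0.$$

This expression vanishes for affine functions. Hence some $f_i$ has a breakpoint in the interval spanned by its four addresses. That interval lies within $O(1)$ of $(\lambda_i+\mu_i\sigma)a-\mu_i\beta$.

As $\lambda_i+\mu_i\sigma$ is a nonzero integer, one breakpoint serves only $O(1)$ values of $a$. There are at least $cM$ values of $a$. □

In particular, under the hypotheses of Theorem 3, no real values of $L_A$ and $L_B$ make ART 1$_m$ agree with ART 1. The same is true of the Carpenter–Gjaja functions.

### C. Word Length (Theorem 3b)

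The idea is as follows. Along a line through $(0,-p/q)$ the Weber value changes very slowly, but strictly. If the line contains many lattice points, an integer-valued $T$ must change a great deal along it. Additivity transfers this change to lines with few lattice points. These are far more numerous, and they occupy almost disjoint parts of the range of $T$.

*Proof.* Put $\ell=\log_22q$. The proof has five parts.

**(a) A family of segments.** Fix a positive integer $m$ with $m/(m+2)>\rho'$, so that $m>18$, and put

$$u_0=\frac{\rho's}{mq},\qquad u_1=\frac{s}{(m+2)q},\qquad v_0=\frac{M}{6m},\qquad v_1=\frac{M}{3(m+2)}.$$

Both $u_0$ and $u_1-u_0$ are at least $cM/q$, and $v_1-v_0\ge cM$. Also $u_1\le M/q$ and $v_1\le M$. Let

$$G=\{(u,v)\in\mathbb Z^2:\ u_0\le u\le u_1,\ \ v_0\le v\le v_1,\ \ \gcd(v,q)=1\}.$$

For $Z=(u,v)\in G$, let $\kappa$ be the unique integer in $[mq,(m+1)q)$ with $\kappa v\equiv p\pmod q$. Define

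$$P(Z)=\Bigl(\kappa u,\ \frac{\kappa v-p}{q}\Bigr),\qquad P'(Z)=P(Z)+(qu,v), \tag{14}$$

$$D(Z)=T(P'(Z))-T(P(Z)).$$

The first coordinates of $P$ and $P'$ lie in $[\rho's,s]$, and the second in $[M/6-p/q,\ M/3]$. Since $p/q\le L\le M/50$, both points belong to $\mathcal B$. On the segment joining them,

$$\frac{a}{p/q+b}=\frac{qu}{v}. \tag{15}$$

Let $g_i=(\mu_i,-q\lambda_i)$. Adding an integer multiple of $g_i$ to $Z$ does not change $v$ modulo $q$, and so does not change $\kappa$. It moves both $P(Z)$ and $P'(Z)$ parallel to $(\mu_i,-\lambda_i)$. The contribution of $f_i$ to $D(Z)$ is therefore unchanged.

For $X\in G$, integers $t_1,\dots,t_k$ and $S\subseteq\{1,\dots,k\}$, write $X_S=X+\sum_{i\in S}t_ig_i$. Whenever all these points lie in $G$,

$$\sum_S(-1)^{|S|}D(X_S)=0, \tag{16}$$

because for $i\notin S$ the contributions of $f_i$ at $S$ and at $S\cup\{i\}$ cancel.

**(b) Points where $D$ is large.** Call $X=(u,v)\in G$ *special* if:

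- $u$ and $v$ lie in the middle thirds of their intervals;
- $v=\sigma u$ for an integer $\sigma$;
- $q\lambda_i+\mu_i\sigma\ne0$ for every $i$.

For such a point, the segment from $P(X)$ to $P'(X)$ contains the $u+1$ lattice points $P(X)+j(q,\sigma)$, $0\le j\le u$, all in $\mathcal B$. By eqn (15), on this segment

$$W=\frac{a}{\sigma a/q+\beta-p/q}.$$

This is strictly monotone in $a$, because $\beta\ne p/q$. By Lemma 2 and integrality,

$$|D(X)|\ge u\ge u_0. \tag{17}$$

We next count the special points. Let $\varphi$ be Euler's function. If $q$ has $\omega$ distinct prime factors, then

$$\frac{\varphi(q)}q\ge\prod_{j=2}^{\omega+1}\Bigl(1-\frac1j\Bigr)=\frac1{\omega+1}\ge\frac1\ell.$$

The middle third for $u$ has length at least $cM/q$, which exceeds $q$ for large $M$. It therefore contains at least $cM/(q\ell)$ integers coprime to $q$.

For each of them, the condition on $v$ confines $\sigma$ to an interval of length at least

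$$\frac{v_1-v_0}{3u_1}\ge\frac{qM}{36s}\ge2kq.$$

This interval contains at least $2k\varphi(q)$ integers coprime to $q$. At most $k$ are excluded by the third condition, leaving at least $\varphi(q)\ge q/\ell$. There are thus at least $cM/\ell^2$ special points. Since $\sigma\le v_1/u_0=O(q)$, there are at most $O(M)$.

**(c) A well-spread set of special points.** Say that two distinct special points $(u,\sigma u)$ and $(u',\sigma'u')$ *conflict* if their difference is an integer multiple of some $g_i$. We count the conflicts for each $i$.

If $\mu_i=0$, then $u=u'$ and $\sigma\equiv\sigma'\pmod q$, because $u$ is coprime to $q$. Each point has $O(1)$ such conflicts.

If $\mu_i\ne0$, put $x=q\lambda_i+\mu_i\sigma$ and $x'=q\lambda_i+\mu_i\sigma'$. These are nonzero integers, at most some $A=O(q)$ in absolute value, and they determine $\sigma$ and $\sigma'$. The form $q\lambda_iu+\mu_iv$ vanishes on $g_i$, so a conflict implies $ux=u'x'$. For given $x,x'$ this equation has at most

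$$\frac Mq\cdot\frac{\gcd(x,x')}{\max(|x|,|x'|)}$$

solutions with $1\le u,u'\le M/q$. Furthermore,

$$\sum_{1\le x,x'\le A}\frac{\gcd(x,x')}{\max(x,x')}\le\sum_{d\le A}\ \sum_{1\le y,y'\le A/d}\frac1{\max(y,y')}\le\sum_{d\le A}\frac{2A}{d}=O(q\ell).$$

There are therefore $O(M\ell)$ conflicts in all.

By Turán's theorem, a graph with $n$ vertices and $e$ edges has an independent set of size at least $n^2/(n+2e)$ (see Alon & Spencer, 2016). Hence there is a set $\mathcal X$ of special points, no two in conflict, with $|\mathcal X|\ge cM/\ell^5$.

**(d) Transfer to the other points.** Choose an integer $h\ge cM/q$ small enough that

$$kh\max_i|\mu_i|\le\frac{u_1-u_0}3,\qquad khq\max_i|\lambda_i|\le\frac{v_1-v_0}3.$$

Draw $X$ from $\mathcal X$ and $t_1,\dots,t_k$ from $\{1,\dots,h\}$, uniformly and independently. All the points $X_S$ then lie in $G$.

Let $S$ be nonempty and take $i\in S$. The map $(X,t_i)\mapsto X+t_ig_i$ is injective, because $\mathcal X$ has no conflicts. Conditioning on the other $t_j$ gives, for every $Z\in G$,

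$$\Pr(X_S=Z)\le\varepsilon:=\frac1{h|\mathcal X|}=O\Bigl(\frac{q\ell^5}{M^2}\Bigr). \tag{18}$$

Put $\Gamma=\lceil2^{k+1}\varepsilon M^2/q\rceil=O(\ell^5)$. Call $(u,v)\in G$ *ordinary* if $\gcd(u,v)\le\Gamma$. The number of points of $G$ that are not ordinary is at most

$$\sum_{d>\Gamma}\frac{M}{qd}\cdot\frac Md\le\frac{M^2}{q\Gamma}.$$

By eqn (18) and the union bound, with probability at least $1/2$ every $X_S$ with $S\ne\emptyset$ is ordinary.

Eqns (16) and (17) always give $\sum_{S\ne\emptyset}|D(X_S)|\ge u_0$. Taking expectations over the event just described, and using eqn (18) again,

$$\frac{u_0}2\le2^k\varepsilon\sum_{Z\text{ ordinary}}|D(Z)|.$$

Consequently

$$\sum_{Z\text{ ordinary}}|D(Z)|\ge\frac{cM^3}{q^2\ell^5}. \tag{19}$$

**(e) Bounding the overlap.** Say that $Z$ *crosses* a number $\tau\in\mathbb Z+\frac12$ if $\tau$ lies between $T(P(Z))$ and $T(P'(Z))$. Each $Z$ crosses exactly $|D(Z)|$ such numbers, and at most $R$ of them are crossed at all.

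Suppose that $Z$ and $Z'$ cross the same $\tau$. The closed intervals of Weber values spanned by their two segments must then intersect. Otherwise Lemma 2 would put both $T$ values of one segment below both $T$ values of the other.

On $\mathcal B$ we have

$$\Bigl|\frac a{\beta+b}-\frac a{p/q+b}\Bigr|\le\frac{s\,|\beta-p/q|}{(M/7)^2}\le\delta:=\frac{|\beta-p/q|}{M}.$$

By eqn (15), the ratios $qu/v$ of all points crossing $\tau$ therefore lie within $2\delta$ of one another. Distinct ratios differ by at least $q/M^2$, and each ratio belongs to at most $\Gamma$ ordinary points. So at most $\Gamma(1+2\delta M^2/q)$ ordinary points cross $\tau$. Summing over $\tau$,

$$\sum_{Z\text{ ordinary}}|D(Z)|\le R\,\Gamma\Bigl(1+\frac{2M|q\beta-p|}{q^2}\Bigr). \tag{20}$$

Eqns (19) and (20), with $\Gamma=O(\ell^5)$, give eqn (13). □

### D. Dependence on the Choice Parameter

Fix $0<\rho<1$ and any finite set of address forms that includes $b$ and $a+b$. Let $w(M,L)$ be the least word length of an integer-valued additive choice function with these forms that agrees with ART 1 on three patterns.

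> **Corollary.** For every $L>1$ we have $w(M,L)\le3\log_2M+5$. For large $M$ and $1<L\le M/50$:
>
> (a) If $L\le1+1/M$, then $w(M,L)=3\log_2M+O(1)$. The same holds if $0<|L-L_0|\le1/M$ for a fixed rational $L_0\ge1$, with constants depending also on $L_0$.
>
> (b) If $Q\le M^{1/3}$, then $w(M,L)=2\log_2M+\log_2Q+O(\log_2\log_24Q)$.
>
> (c) If $Q>M^{1/3}$, and in particular if $L$ is irrational, then $w(M,L)\ge\frac73\log_2M-O(\log\log M)$.

*Proof.* All the upper bounds follow from eqn (8). For the lower bounds we choose a fraction in eqn (13).

(a) Take $p/q=L_0-1$, which is $0/1$ in the first case. The denominator of eqn (13) is then bounded.

(b) Write $\beta=n/Q$. Choose $1\le q\le Q$ with $qn\equiv-1\pmod Q$, and put $p=(qn+1)/Q$. Then $p/q$ is reduced, $|q\beta-p|=1/Q$, and $q^2\le M/Q$. Hence $R\ge cM^2Q/(\log_22Q)^{10}$.

(c) Let $n=\lfloor M^{1/3}\rfloor$. Dirichlet's approximation theorem gives integers $p$ and $1\le q\le n$ with $|q\beta-p|\le1/n$. Reducing the fraction preserves these inequalities. We have $p\ge0$ because $\beta>0$, and $p/q\ne\beta$ because $q<Q$. The denominator of eqn (13) is $O(M^{2/3}\log^{10}M)$. □

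The worst case includes a standard parameter regime. The search order theorem of Carpenter and Grossberg (1987, Theorem 7) assumes $L-1\le1/|\mathbf I|$, and the interval $1<L\le1+1/M$ guarantees this for every input.

## 5. EXTENDING THE ART 1$_e$ MODEL TO FUZZY ART AND ARTMAP

The proof of Theorem 1 uses only that $a_j$ and $b_j$ are integers with $0\le a_j\le b_j\le M$. Consider fast-learning Fuzzy ART with choice parameter $\gamma>0$, initial weights equal to 1, and $M$ input components in $[0,1]$ that are multiples of $1/r$ for a positive integer $r$. Learning takes componentwise minima, so the weights $\mathbf w_j$ remain multiples of $1/r$. The choice function is

$$\frac{|\mathbf I\wedge\mathbf w_j|}{\gamma+|\mathbf w_j|}=\frac{a_j}{r\gamma+b_j},\qquad a_j=r|\mathbf I\wedge\mathbf w_j|,\quad b_j=r|\mathbf w_j|.$$

Theorem 1 therefore applies with $rM$ and $r\gamma$ in place of $M$ and $\beta$. It gives a table of $2rM+1$ words of at most $3\log_2(rM)+5$ bits.

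The table does not depend on $\rho$. It remains valid when the vigilance is raised during a search, as in the match tracking of ARTMAP, so it can also be used in the fast-learning modules of that system. Type-1 and Type-2 implementations have continuously varying weights and are not covered.

## 6. CONCLUSIONS

The division in fast-learning ART 1 can be replaced by a table look-up and a subtraction with no change of behavior. For fixed $\rho<1$, the worst-case cost among additive choice functions is $3\log_2M+O(1)$ bits and $\Theta(M)$ table entries, and ART 1$_e$ attains both bounds. Preserving ties costs at most $\log_2\log_2M+O(1)$ more bits. The qualitative properties alone cost $\log_2M+O(1)$ bits, against at least $2\log_2M-O(1)$ for ART 1$_m$.

The lower bounds of Section 4 concern systems that rank nodes by a single additive score. They do not apply to comparators based on cross-multiplication, or to repeated competitions with changing coefficients in the manner of Dinkelbach (1967).

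One case remains unsettled. For a fixed irrational $L$ we have placed the coefficient of $\log_2M$ between $7/3$ and $3$. This separates it from the coefficient 2 of every fixed rational $L$, but does not determine it.
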